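# On the Conformal Geometry of Accelerated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether acceleration is a local property of the Hessian geometry of a convex function. Suppose the Hessian has condition number at most $K$ at each point, while its scale varies from point to point. We give a randomized method that recovers Nesterov's $\tilde O(\sqrt K)$ rounds by sampling $K^{1/6}$ gradients along a line in each round. Randomness is essential: the deterministic complexity with $P$ gradients per round is $\tilde\Theta(\sqrt K+K^{3/5}P^{-2/5})$. So randomness and parallelism both give polynomial speedups, however large the dimension. The total number of gradients, however, cannot be brought down to $\sqrt K$. We construct one function on Wiener space on which every span method, randomized or not, needs $\tilde\Omega(K^{3/5})$ gradients, and this is tight.

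## 1 Introduction

The accelerated gradient method (AGM) minimizes an $L$-smooth, $\mu$-strongly convex function in about $\sqrt\kappa$ steps, where $\kappa=L/\mu$. Defazio (2018) explains the method geometrically, as a proximal point method on the manifold whose metric is the Hessian of the objective.

The metric is a local object, but $\kappa$ is not. It compares the largest curvature at one point with the smallest curvature at another. The local quantity is
$$\sup_x\frac{\lambda_{\max}(\nabla^2f(x))}{\lambda_{\min}(\nabla^2f(x))}\le K,\tag{1}$$
which measures how far the Hessian metric is from being conformal to the Euclidean one. The two can be very different. The function $\frac14\|Ax\|^4$, used by Defazio to illustrate geodesics, has pointwise condition number at most $3\,\mathrm{cond}(A^TA)$ and no finite $\kappa$.

Under (1), the angle between $\nabla f(x)$ and $x-x^*$ has cosine at least $K^{-1/2}$. Normalized gradient descent therefore needs about $K$ steps (Goffin, 1977). If acceleration came from the local geometry alone, $\sqrt K$ steps should suffice.

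We show that the answer depends on what a step may do. Table 1 summarizes the results. Nesterov's rate is recovered with $K^{1/6}$ random gradients per round, while a deterministic method needs $K^{1/4}$. With one gradient per round the exponent is $3/5$, and randomness does not improve it.

**Table 1.** Rounds needed with $P$ queries per round, up to logarithms. The randomized lower bound covers span methods with an exact oracle, and all methods with an oracle of any finite precision.

| Methods | Upper bound | Lower bound |
|---|---|---|
| Randomized | $\sqrt K+\min\{KP^{-3},\,K^{3/5}P^{-2/5}\}$ | $\sqrt K+K^{3/5}P^{-1}$ |
| Deterministic | $\sqrt K+K^{3/5}P^{-2/5}$ | $\sqrt K+K^{3/5}P^{-2/5}$ |

## 2 Pointwise conditioning

Fix $K\ge16$. Let $\mathcal F_K$ be the class of $C^2$ functions on $\mathbb R^n$, for any $n$, that are $L$-smooth, $\mu$-strongly convex and satisfy (1). A function on a Hilbert space belongs to $\mathcal F_K$ if its finite-dimensional restrictions do. We write $H=\nabla^2f$ and $\ell_y(x)=f(y)+\langle\nabla f(y),x-y\rangle$.

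A method knows $\mu,L,K$ and starts at $0$. In each *round* it queries $f$ and $\nabla f$ at up to $P$ points. It is a *span method* if its queries and output lie in the span of the gradients from earlier rounds. It *halves the gap* if its output satisfies $f(x)-f^*\le\frac12(f(0)-f^*)$.

We count oracle calls only. The notation $\tilde O$ hides powers of $\log(\kappa K/\epsilon)$, and $\tilde\Omega$ hides powers of $\log K$. The letters $C$ and $c$, when not used as variables, denote absolute constants.

The term $\sqrt K$ in the lower bounds is classical (Nemirovski and Yudin, 1983; Nesterov, 2004). The quadratic $\frac12\sum_{i=1}^d(x_i-x_{i+1})^2-x_1$, with $x_{d+1}=0$, has condition number at most $4d^2$. Its minimum over the first $k$ coordinates is $-k/2$, and a round uncovers one coordinate whatever $P$ is. The usual rotation arguments extend this beyond span methods.

## 3 Chords certify step sizes

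The AGM needs to know how far it may move along a gradient. Under (1) a chord supplies this information, because small curvature in one direction limits the curvature in all directions.

**Lemma 1.** *Let $f\in\mathcal F_K$.*

1. *$\|Hv\|\,\|v\|\le\sqrt K\,v^THv$ for every $v$.*
2. *If $\sqrt K\|w\|\le\|v\|$, then $f(c+w)+f(c-w)\le f(c+v)+f(c-v)$.*
3. *Let $c=\frac{a+b}2$, $0\le\tau\le\frac13$, $y=c+\frac32\tau(z-c)$ and $\|w\|\le\|a-b\|/(6\sqrt K)$. Then*
$$f\big(c+\tau(z-c)+w\big)\le(1-\tau)\frac{f(a)+f(b)}2+\tau\ell_y(z)+\langle\nabla f(y),w\rangle .$$

*Proof.* Part 1 follows from $\|Hv\|^2\le\lambda_{\max}v^THv$ and $\lambda_{\min}\|v\|^2\le v^THv$.

For part 2, the function $(s,t)\mapsto f(c+s(v+w)+t(v-w))$ has mixed derivative $v^THv-w^THw\ge0$. Integrate it over $[-\frac12,\frac12]^2$.

For part 3, apply part 2 to the Bregman divergence $B=f-\ell_y\ge0$. This gives $B(c+3w)\le B(a)+B(b)$. The new point is $\frac23y+\frac13(c+3w)$, so $B$ is at most $\frac13(B(a)+B(b))\le\frac{1-\tau}2(B(a)+B(b))$ there. Add back $\ell_y$. ∎

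## 4 Acceleration as transport of a chord

Our methods move a chord instead of a point. They share an outer loop that either lowers the chord or lengthens it.

### 4.1 The outer loop

The state is a chord $[o-a,o+a]$ on which $f\le U$, and a lower bound $\underline f\le f^*$. Initially the chord joins $0$ to $-\nabla f(0)/L$, with $U=f(0)$ and $\underline f=U-\|\nabla f(0)\|^2/(2\mu)$. We return $o$ once $U-\underline f\le\epsilon\|\nabla f(0)\|^2/(2L)$.

At the start of each *stage*, translate and rescale so that $o=0$, $\|a\|=1$, $\underline f=0$ and $U=1$. Let $\mu'$ be the rescaled strong convexity constant. The stage keeps a polyhedron $\mathcal C\supseteq\{f\le\frac12\}$, initially the whole space, and its least-norm point $z$. To *submit* an affine minorant $\ell$ of $f$ is to intersect $\mathcal C$ with $\{\ell\le\frac12\}$.

A stage consists of *epochs*. Put $q=\lceil C\log(\kappa K)\rceil$ and $\theta=1/(32q)$. An epoch that begins with $z=z_0$ uses
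$$\Lambda=\max\{1,\|z_0\|/16\},\qquad\tilde z=z/\Lambda,\qquad\tilde z_0=z_0/\Lambda,\qquad\lambda=1-\frac1{2\Lambda}.$$
It *aborts* as soon as $\mathcal C=\emptyset$ or $\|z\|^2\ge\|z_0\|^2+\theta^2\Lambda^2$. Its task is to *transport* each of $p=\pm a/2$, which means finding $x_\pm$ with
$$\Big\|x_\pm-\frac{p+\tilde z_0}2\Big\|\le\frac18,\qquad f(x_\pm)\le\frac{1+\lambda}2+0.01.\tag2$$
Epochs are repeated until the stage ends in one of three ways.

- **Descent.** Both transports succeed and $\Lambda=1$. The new chord is $[x_-,x_+]$, with $U=0.76$.
- **Growth.** Both succeed and $\Lambda>1$. The new chord is $[0,x_+]$, with $U=1.01$.
- **Certificate.** $\mathcal C=\emptyset$ or $\|z\|^2>2/\mu'$. We set $\underline f=\frac12$.

### 4.2 Randomized form

Let $S$ have density $\frac12e^{-|s|}$, and define $F(x,v)=\mathbb Ef(x+Sv)$. By (1), averaging along this one line makes $F$ smooth in every direction.

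We estimate $\mathbb E\,\ell_{y+Sv}$ by stratified sampling. Put $\varphi(s)=f(y+sv)$. Partition the line into two tails and the unit intervals of $[-q,q]$. Repeatedly halve every bounded interval $I=[s,s']$ with $\Pr(S\in I)\,(\varphi'(s')-\varphi'(s))>P^{-2}$. Then draw $S_I$ independently from the law of $S$ given $S\in I$, and set $\hat\ell=\sum_I\Pr(S\in I)\,\ell_{y+S_Iv}$.

> **Transport of a straight chord.** Let $T=\lceil Cq^3(\sqrt K+K/P^3)\rceil$, $(1-\tau)^T=\frac12$, $x^0=p$ and $v^0=a/q$. For $k=0,\dots,T-1$:
> $$y^k=(1-\tau)x^k+\tau\tilde z,\qquad v^{k+1}=(1-\tau)v^k,\qquad x^{k+1}=y^k-\tau^2\nabla\hat\ell^k,$$
> where $\hat\ell^k$ is sampled at $(y^k,v^{k+1})$ and then submitted. Return $x^T$.

If the sampling exceeds the budget of Lemma 7, or the output violates (2), we begin a new epoch.

**Theorem 2.** *For every $f\in\mathcal F_K$, this span method returns $x$ with $f(x)-f^*\le\epsilon(f(0)-f^*)$. The expected number of rounds is $\tilde O(\sqrt K+K/P^3)$.*

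### 4.3 Deterministic form

Without randomness we let the chord bend, so that each of its points follows its own gradient.

> **Transport of a flexible chord.** Let $m=\lceil\min\{(KP)^{1/5},K^{1/4}\}\rceil$, $(1-\tau)^{m^2}=\frac12$ and $\beta=\theta m/\sqrt K$. Start from $x_j^0=p+\frac{j}{2qm}a$ for $|j|\le qm$. In sweep $k=0,\dots,m^2-1$, move the two end points by $x\mapsto(1-\tau)x+\tau\tilde z_0$. For the other points put $c_j=\frac12(x^k_{j-1}+x^k_{j+1})$ and
> $$y_j=c_j+\tfrac32\tau(\tilde z-c_j),\qquad g_j=\nabla f(y_j),\qquad x_j^{k+1}=c_j+\tau(\tilde z-c_j)-\tau\beta\,g_j/\|g_j\|,$$
> with $0/0=0$. Process $P$ points per round. If one has $\ell_{y_j}(\tilde z)>\lambda+\beta\|g_j\|$, submit that minorant and redo the round. Return $x_0^{m^2}$.

**Theorem 3.** *This deterministic span method has the same guarantee after $\tilde O(\sqrt K+K^{3/5}P^{-2/5})$ rounds.*

Both theorems are proved in Appendix A.

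## 5 Randomness is necessary

An adversary who can predict the queries can place the tip of a cone at each one. Near a tip the curvature is large in all directions at once, which (1) permits.

**Theorem 4.** *Suppose $K\ge C\,T^{5/3}P^{2/3}\log^2(2TP)$, $\kappa\ge K^2$ and $n\ge T(P+1)$. No deterministic method with fewer than $T$ rounds halves the gap for all $f\in\mathcal F_K$ on $\mathbb R^n$. This holds even if the oracle also returns Hessians.*

The proof is in Appendix B. It shows that Theorem 3 is optimal for every $P$, up to logarithms. At $P=K^{1/6}$ every deterministic method needs $\tilde\Omega(K^{8/15})$ rounds, while Theorem 2 uses $\tilde O(K^{1/2})$.

## 6 A worst function on Wiener space

Since randomness defeats that adversary, one might hope for a randomized method with $\sqrt K$ gradients in total. To rule this out we need a function that is fixed in advance and is still sharply curved wherever a method makes progress.

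Let $b$ be uniform on $[0,1]$ and let $\xi_1,\xi_2,\dots$ be standard normal, all independent. Let $\mathcal H$ be the space of square-integrable functions of these variables, with an orthonormal basis $(e_i)$. Put $Wx=\sum_i\langle x,e_i\rangle\xi_i$. Then $W$ is an isometry of $\mathcal H$ into itself, and the variables $Wx$ are jointly Gaussian and independent of $b$.

Given $N$, let $q=\lceil\log N\rceil$ and $M=16q$. For $0\le j\le q$ put $h_j=NM^{-j}$ and $k_j=(1+j/q)/N$. Let $\psi(0)=0$ and $\psi'(t)=\frac12\log(1+N^2t_+^2)$. With auxiliary independent variables $\alpha\sim\mathcal N(q,1)$ and $u$ uniform on $[-1,1]$, define
$$G(x,c)=\mathbb E\,\psi(\alpha x+Wx-b-c),$$
$$f(x)=\tfrac12\|x\|^2+\min_{c_0\ge\dots\ge c_q}\ \sum_{j=0}^qh_j\big[k_jc_j+\mathbb E_uG(x,c_j-uw_j)\big],\tag3$$
where $w_j=c_j-c_{j+1}$ and $w_q=0$.

This is a soft maximum over the sample space. A gradient exposes a new event of probability $O(1/N)$. When many sample points nearly tie for the maximum, the term $Wx$ creates curvature in every direction.

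**Theorem 5.** *Suppose $N\ge C$, $K\ge N^{5/3}\log^CN$ and $\kappa\ge K^2$, and scale so that $\mu=1$.*

1. *The function (3) belongs to $\mathcal F_K$. No span method halves its gap with at most $N/28$ queries, however its coefficients are chosen.*
2. *Fix any $\omega>0$. Confine the queries and output to the ball of radius $1/\omega$, and allow oracle errors of size $\omega$. In every large enough dimension, for each randomized method with at most $N/28$ queries, there are $f\in\mathcal F_K$ and such an oracle for which it halves the gap with probability at most $0.01$.*

The proof is in Appendix C. Theorem 3 with $P=1$ shows that the exponent is sharp.

## 7 Related Work

The Hessian-manifold view of the AGM is due to Defazio (2018), building on Lan and Zhou (2018). Functions satisfying (1) are the quasiuniformly convex functions of Kovalev and Maldonado (2005). The best published bounds we know for this class are the $K$ and $\sqrt\kappa$ recalled in Section 1.

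Other work replaces $L$ by local quantities while keeping a separate constant for strong convexity (Fox et al., 2025), or bounds the curvature by the gap (Lobanov, 2026). Under relative smoothness, acceleration can fail altogether (Dragomir et al., 2022; Aguirre and Ostrovskii, 2026).

For the standard classes in high dimension, parallel queries and randomness do not improve the rates (Nemirovski, 1994; Diakonikolas and Guzmán, 2020). The gains from randomized smoothing (Duchi et al., 2012) vanish as the dimension grows. Here they persist, because smoothing along one line is enough.

Several of our tools are borrowed. The outer loop is a level method (Lemaréchal et al., 1995). The noise analysis follows accelerated stochastic approximation (Lan, 2012), and the sampling rule adapts quadrature for monotone functions (Novak, 1992). Lemma 8 extends the spread and second-moment argument of Paterson et al. (2009) for stacking blocks. Formula (3) resembles the variational form of conditional value-at-risk (Rockafellar and Uryasev, 2000). Its analysis uses Gaussian conditioning in the manner of Bolthausen (2014), and random rotations as in Woodworth and Srebro (2016).

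## 8 Conclusion

The pointwise shape of the Hessian metric allows acceleration, but only from $K$ to $K^{3/5}$ gradients. Nesterov's $\sqrt K$ survives as a count of rounds, and randomness provably lowers the batch size needed to reach it.

Two questions remain open. Our randomized bounds do not match for $1\ll P\ll K^{1/6}$. We also have not removed the arbitrarily small oracle error from part 2 of Theorem 5.

# Appendix

Each section has its own local notation.

## A Analysis of the methods

### The outer loop

When $\ell$ is submitted and $z$ moves to $z^+$, put $\delta=\|z^+-z\|/\Lambda$.

**Lemma 6.** *The outer loop returns a correct answer after $\tilde O(1)$ stages and aborted epochs. In each stage,*
$$0\le f(x)\le(1+\sqrt\kappa\|x\|)^2,\qquad\|\nabla f\|^2\le4\kappa f.\tag4$$
*Until an epoch aborts, with $\tilde z$ taken before each submission,*
$$\ell(\tilde z)\le\lambda+\delta\|\nabla\ell\|,\qquad\textstyle\sum\delta^2\le\theta^2,\qquad\|\tilde z-\tilde z_0\|\le\theta.\tag5$$

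*Proof.* We have $\mu'\le f(a)+f(-a)-2f(0)\le2$. So $f$ is nonnegative and $2\kappa$-smooth with $f(0)\le1$, which gives (4).

Since $\ell(z^+)\le\frac12$, we have $\ell(z)\le\frac12+\Lambda\delta\|\nabla\ell\|$. Combining this with $\ell(0)\le1$ gives the first part of (5). The other parts hold because every $z'\in\mathcal C$ has $\|z'\|^2\ge\|z\|^2+\|z'-z\|^2$.

Certificates are valid because $\|x^*\|^2\le2/\mu'$. The output is correct because $\|\nabla f(0)\|^2\le2L(f(0)-f^*)$ in the original coordinates.

In those coordinates $\mu'=\mu\|a\|^2/(U-\underline f)$, which starts at $1/(2\kappa^2)$. By (2), a descent multiplies it by at least $1/64$ and a growth by at least $8$. A certificate does not decrease it. After $d$ descents there have therefore been at most $2d+\log_8(4\kappa^2)$ growths. As $0.76\cdot1.01^2<0.78$, there are $O(\log(2\kappa/\epsilon))$ stages, and $\log(2/\mu')=\tilde O(1)$ throughout.

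Finally, an abort either empties $\mathcal C$ or raises $\|z\|^2$ by $\theta^2\max\{1,\|z_0\|^2/256\}$. So each stage has $\tilde O(1)$ aborts. ∎

### The straight chord

We may assume $P\le K$. Throughout, $\frac1{2q}\le\|v\|\le\frac1q$. Put $M=4q^2K$. Two integrations by parts give
$$\mathbb E\,v^TH(x+Sv)v=F(x,v)-f(x)\le F(x,v).\tag6$$
By (1), it follows that $0\preceq\nabla_x^2F\preceq MF\cdot I$.

We claim that $\|\nabla_xF\|\le\sqrt MF$. Let $h$ be the restriction of $F$ to a unit-speed line, and put $r=h'-\sqrt Mh$. Then $r'\le-\sqrt Mr$. If $r(t_0)>0$, then $h'\ge r\ge r(t_0)$ on $(-\infty,t_0]$, contradicting $h\ge0$. Hence $\log F(\cdot,v)$ is $\sqrt M$-Lipschitz.

Write $\bar\ell=\mathbb E\,\ell_{y+Sv}$, $\zeta=\bar\ell(\tilde z)-\hat\ell(\tilde z)$ and $\xi=\nabla\hat\ell-\nabla_xF(y,v)$.

**Lemma 7.** *If $F(y,v)\le2$ and $\|y\|\le10$, the sampling takes $O(q)$ rounds. The errors $\zeta$ and $\xi$ have mean zero and second moments at most $V=C(1+q^3K/P^3)$.*

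*Proof.* Let $\Delta_I=\int_I\varphi''$. If $I$ has length $2^{-d}$, then $\Pr(S\in I)\Delta_I\le e\,2^{-d}\,\mathbb E[\varphi''(S);S\in I]$. By (6), at most $\min\{2q\,2^d,\ 6P^22^{-d}\}$ intervals of that length are split. So there are $O(qP)$ intervals in $O(\log 2P)$ generations, which takes $O(q)$ rounds.

The estimator is unbiased by construction. The derivatives in $s$ of $\nabla f(y+sv)$ and $\ell_{y+sv}(\tilde z)$ are $Hv$ and $\langle Hv,\tilde z-y-sv\rangle$. By Lemma 1, both have size at most $28\sqrt M\varphi''(s)$ for $|s|\le q$. Each bounded interval thus contributes variance at most $CM(\Pr(S\in I)\Delta_I)^2\le CMP^{-4}$. By (4), the tails contribute at most $C\kappa^2e^{-q}\le1$. ∎

**Proof of Theorem 2.** Stop the process when the epoch aborts or the hypotheses of Lemma 7 first fail. We have $\tau\le1/T$, and $T$ exceeds a large multiple of $\sqrt M+V$. By the Kolmogorov and Markov inequalities, with probability at least $0.9$ the stopped errors satisfy
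$$\max_k\Big|\sum_{i<k}(1-\tau)^{-i-1}\tau\zeta_i\Big|\le10^{-3},\qquad\sum_i\tau^2\|\xi_i\|^2\le10^{-3}.\tag7$$

Assume (7) and no abort, and let $F_k=F(x^k,v^k)$. The point $p+Sv^0$ lies on the chord when $|S|\le q/2$, so (4) gives $F_0\le1.001$. We show by induction that $F_k\le1.01$ and $\|x^k\|\le9$.

Given these, $\|y^k-x^k\|\le26\tau$. As $F$ is even and convex in $v$, shrinking $v$ does not increase it. The Lipschitz bound on $\log F$ gives $F(y^k,v^{k+1})\le2$, so Lemma 7 applies. With $\hat g=\nabla\hat\ell^k$ we have $\|\hat g\|\le2\sqrt M+\|\xi_k\|$, so $\tau^2\|\hat g\|\le\tau$. Hence $F(\cdot,v^{k+1})\le3$ on $[y^k,x^{k+1}]$. Since $\tau^2\le1/(6M)$, Taylor's theorem gives
$$F_{k+1}\le F(y^k,v^{k+1})-\tfrac14\tau^2\|\hat g\|^2+\tfrac12\tau^2\|\xi_k\|^2.$$

Next, $y^k+Sv^{k+1}=(1-\tau)(x^k+Sv^k)+\tau\tilde z$. Evaluate the tangent plane at this point, take expectations, and use (5):
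$$F(y^k,v^{k+1})\le(1-\tau)F_k+\tau\bar\ell(\tilde z)\le(1-\tau)F_k+\tau\big(\lambda+\delta_k\|\hat g\|+\zeta_k\big).$$
Since $\tau\delta_k\|\hat g\|\le\frac14\tau^2\|\hat g\|^2+\delta_k^2$, we obtain
$$F_{k+1}-\lambda\le(1-\tau)(F_k-\lambda)+\delta_k^2+\tau\zeta_k+\tfrac12\tau^2\|\xi_k\|^2 .$$
Unrolling with (5) and (7) gives $F_{k+1}\le\lambda+(1-\tau)^{k+1}(1-\lambda)+0.004$.

The distance from $x^{k+1}$ to $(1-\tau)^{k+1}p+(1-(1-\tau)^{k+1})\tilde z_0$ is at most
$$\theta+\sum_i\tau^2\|\nabla\hat\ell^i\|\le\theta+2\sqrt M/T+T^{-1/2}\le\tfrac18.$$
This closes the induction. Since $f(x^T)\le F_T$, it also proves (2).

So each epoch, conditionally on the past, aborts or succeeds with probability at least $0.8$. It costs $O(qT)$ rounds, and Lemma 6 finishes the proof. ∎

### The flexible chord

**Proof of Theorem 3.** Suppose the epoch has not aborted. Put
$$\varepsilon_j^k=x_j^k-(1-\tau)^kx_j^0-(1-(1-\tau)^k)\tilde z_0 .$$
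This vanishes for $k=0$ and at the end points. By (5) and $\beta\le\theta$,
$$\varepsilon_j^{k+1}=(1-\tau)\tfrac12(\varepsilon^k_{j-1}+\varepsilon^k_{j+1})+\tau d_j^k,\qquad\|d_j^k\|\le2\theta.$$
Hence $\|\varepsilon_j^k\|\le2\theta$, which gives the first part of (2).

Odd reflection about the end points extends the recursion to all $j\in\mathbb Z$. The law of a simple random walk after $i$ steps differs from its shift by two by at most $2/\sqrt{i+1}$ in $\ell_1$. As $\tau\le m^{-2}$,
$$\|\varepsilon^k_{j+1}-\varepsilon^k_{j-1}\|\le2\theta\tau\sum_{i<m^2}\frac2{\sqrt{i+1}}\le\frac1{4qm}.$$
Therefore $\|x^k_{j+1}-x^k_{j-1}\|\ge1/(4qm)\ge6\sqrt K\tau\beta$. Part 3 of Lemma 1 now shows that every accepted update satisfies
$$f(x_j^{k+1})\le(1-\tau)\tfrac12\big(f(x^k_{j-1})+f(x^k_{j+1})\big)+\tau\lambda.$$
Unroll this from $j=0$. The walk reaches an end point within $m^2$ steps with probability at most $2e^{-q^2/2}$, and $f\le C\kappa$ there by (4). This gives the second part of (2).

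A redone round has $\delta>\beta$ or aborts, so there are at most $K/m^2+1$ of them. The other rounds number $O(m^2+qm^3/P)$. Substitute $m$ and apply Lemma 6. ∎

## B The deterministic lower bound

**Lemma 8.** *Let $x_1,\dots,x_N$ have norm at most $4$. Consider a Markov chain with a fixed start, in which each state $i$ is terminal or jumps to a smaller index. For nonterminal $i$, let $\pi_i$ be the probability of visiting it and $X_i$ the position of its successor. Put $J_i=\mathbb E\|X_i-x_i\|$, $D_i=\|\mathbb EX_i-x_i\|$ and $D=\sum\pi_iD_i$. Then $\sum\pi_iJ_i\le2N^{1/3}(4+D)$.*

*Proof.* Process the states in decreasing order, replacing the mass $\pi_i$ at $x_i$ by $\pi_i$ times the law of $X_i$. This raises the second moment of the distribution by at least $\pi_i(J_i^2-8D_i)$. Hence $\sum\pi_iJ_i^2\le16+8D\le(4+D)^2$.

Now consider the mean distance between two independent draws from the distribution. Pairs with one member in the moved mass lose at most $2\pi_i(1-\pi_i)D_i$, by Jensen's inequality. Pairs with both members in it gain at least $\pi_i^2\,\mathbb E\|X_i-\mathbb EX_i\|\ge\pi_i^2(J_i-D_i)$. Hence $\sum\pi_i^2J_i\le8+2D$.

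Apply Hölder's inequality to $\pi_iJ_i=(\pi_iJ_i^2)^{1/3}(\pi_i^2J_i)^{1/3}$. ∎

Let $N=TP+1$, $q=\lceil C\log N\rceil$, $\sigma=N^{-1/3}/2000$ and $\phi(v)=(N^{-2}+\|v\|^2)^{(1+1/q)/2}$. A *cone* is a pair
$$A_j(x)=h_j+\langle g_j,x-x_j\rangle+a_j\phi(x-x_j),\qquad\Theta_j(x)=\sigma\phi(x-x_j),$$
with $\|x_j\|\le4$, $\|g_j\|\le2\sqrt T$ and $8\sigma\le a_j\le1$. Given at most $N+1$ cones, define $\Phi(x)$ by
$$\sum_j\Big(\frac{A_j(x)-\Phi(x)}{\Theta_j(x)}\Big)_+^q=1.$$
Then $\Phi$ is $C^2$ and $\max_j(A_j-\Theta_j)\le\Phi\le\max_jA_j$. Adding a cone with $A_j(x)<\Phi(x)$ does not change $\Phi$ near $x$.

**Lemma 9.** *$\nabla^2\Phi$ is positive definite, with condition number at most $Cq^2T/\sigma^2$ and norm at most $CqTN/\sigma$.*

*Proof.* Fix $x$, and let primes denote derivatives in a unit direction. Sums run over the cones with $u_j=(A_j-\Phi)/\Theta_j>0$. Put $r_j^2=N^{-2}+\|x-x_j\|^2$, $\rho_j=r_j^{1/q-1}$ and $w_j=u_j^{q-1}/\Theta_j$. At $x-x_j$ we have $\rho_j/q\le\phi''\le2\rho_j$ and $\phi'^2\le2\rho_j\phi$.

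Differentiate $\Phi=A_j-u_j\Theta_j$ and $\sum u_j^q=1$. The first derivatives show that $\Phi'$ is the $w$-weighted mean of $b_j=A_j'-u_j\Theta_j'$, and that $\Theta_ju_j'=b_j-\Phi'$. The second derivatives show that $\Phi''$ is the $w$-weighted mean of
$$E_j=A_j''-u_j\Theta_j''-2u_j'\Theta_j'+(q-1)\Theta_ju_j'^2/u_j.$$
Minimizing over $u_j'$ gives $E_j\ge7\sigma\rho_j/q-2\sigma\rho_j/(q-1)\ge4\sigma\rho_j/q$. Since $r_i\le r_j+8$, we have $|b_j-\Phi'|\le C(\sqrt T+r_j^{1/q})$. With $r_j\ge1/N$ this gives $E_j\le CqT\rho_j/(\sigma u_j)$.

It remains to remove the factor $1/u_j$. Note that $\sigma w_j\rho_j=u_j^{q-1}/r_j^2$. Some cone has $u_j^q\ge1/(N+1)$, and the $r_j$ differ by a factor of at most $9N$. Choose $q$ with $2^{q-2}\ge(9N)^2(N+1)^2$. Treating $u_j\ge\frac12$ and $u_j<\frac12$ separately, we get $\sum w_j\rho_j/u_j\le3\sum w_j\rho_j$.

So $4\sigma\bar\rho/q\le\Phi''\le CqT\bar\rho/\sigma$, where $\bar\rho\le N$ is the weighted mean of the $\rho_j$. This mean does not depend on the direction. ∎

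**Proof of Theorem 4.** Count the origin as an extra first query, and the output as a query in round $T$. Begin with the cone $A_0=\phi(x)-3$.

In round $k$, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to all queries so far, including the current ones. Number the queries of norm at most $4$ in order, with $x_1=0$, $h_1=0$ and $\gamma_1=0$. For $j>1$ let
$$h_j=\min\Big\{0,\ \max_{\|\gamma\|\le1/20}\ \min_{i<j}\Big[h_i-\langle\gamma,x_i-x_j\rangle-16\sigma\big(\|x_i-x_j\|+\tfrac1N\big)\Big]\Big\},$$
with maximizer $\gamma_j$. For each $x_j$ of round $k$, add the cone with $g_j=\gamma_j+\sqrt Te_k$ and $a_j=8\sigma$. Then answer the round using $f=\Phi+\frac1{10}\|x\|^2$.

*The answers stay valid.* Let cone $j$ be added after a query $x$, so that its vector $e_k$ is orthogonal to $x-x_j$. If $x=x_i$, use $\phi(v)\le2(\|v\|+1/N)$ for $\|v\|\le8$. This gives $A_j(x_i)\le h_i<\Phi(x_i)$. If $\|x\|>4$, then
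$$A_j(x)\le(0.1+32\sigma)\phi(x)<(0.25-\sigma)\phi(x)\le\Phi(x).$$

*The heights stay near zero.* If $h_j<0$, the minimax theorem gives a random index $i<j$ with
$$h_j=\mathbb E\big[h_i-16\sigma(\|x_i-x_j\|+\tfrac1N)\big]+\tfrac1{20}\|\mathbb Ex_i-x_j\|.$$
These jumps define a chain that stops at height zero. By Lemma 8,
$$-h_j\le16\sigma\big(2N^{1/3}(4+D)+1\big)-D/20\le0.1 .$$
So $f\ge-0.1$ at every query, and $f(0)\le0.1$.

*The minimum is low.* Let $x^\circ=-T^{-1/2}\sum_ke_k$. Then $A_0(x^\circ)\le-1$, and $A_j(x^\circ)\le-1+\frac14+96\sigma\le-0.7$ for $j\ge1$. Thus $f^*\le-0.6$, and the gap is not halved.

By Lemma 9 and the hypothesis on $K$, the function $f$ satisfies (1) and has global condition number at most $K^2$. Running the construction with $5\mu f$ gives a member of $\mathcal F_K$. ∎

## C The function on Wiener space

Throughout, $N$ is large. Note that $\psi''(t)=t_+/(N^{-2}+t^2)$ is continuous. It is at most $N/2$ everywhere and at most $1$ for $t\ge1$. For fixed $x$, put
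$$m(c)=-\partial_cG(x,c),\qquad\rho(c)=-m'(c).$$
Both are nonnegative.

### Ties create curvature

**Lemma 10.** *For all $v\in\mathcal H$ and $d\in\mathbb R$,*
$$\mathbb E\big[\psi''(\alpha x+Wx-b-c)\,(\alpha v+Wv-d)^2\big]\ge q^{-C}\big(\rho(c)-2/N\big)_+^3\,\|v\|^2 .$$

*Proof.* For real $s,y$ put $t=\alpha s+y$ and $r(s,y)=\mathbb E_\alpha\psi''(t)$. We first prove that, for all real $A,B$,
$$\mathbb E_\alpha\big[\psi''(t)(\alpha A+B)^2\big]\ge q^{-C}(r-2/N)_+B^2,\qquad r\le2+\frac{Cq^2}{|y|+1/N}.\tag8$$
The event $|\alpha-q|>q$ contributes at most $Ne^{-q^2/2}\le1/N$ to $r$.

For the first bound, assume $r>2/N$. Some interval $I\subset[0,2q]$ of length $1/q$ contributes at least $r/(4q^2)$. Translate it by $2/q$, in a direction in which $t$ does not decrease, to get $I'$. On $I'$ we have $t_1\le t\le2t_1$, where $t_1=\min_{I'}t>0$. Hence $\psi''(t)\ge\psi''(t_1)/2$ there.

The average of $\psi''(t)$ over $I$ is at most $2\psi''(t_1)$ if $|s|/q\le t_1/4$, and at most $4\psi'(t_1)/t_1$ otherwise. If $t_1\ge N^2$, both bounds are $O(q/N^2)$, contrary to the choice of $I$. So $t_1<N^2$, and both are at most $Cq\,\psi''(t_1)$.

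The density of $\alpha$ varies by a bounded factor over $I\cup I'$. Its product with $\psi''(t)$ is therefore at least $r/(Cq^2)$ throughout $I'$. Also $\int_{I'}(\alpha A+B)^2d\alpha\ge B^2/(Cq^5)$, since $I'$ has length $1/q$ and lies within $3q$ of the origin. This proves the first bound.

For the second, we may assume $|y|\ge1/N$. If $|s|\le|y|/(4q)$, then $|t|\ge|y|/2$ for $\alpha\in[0,2q]$, so $r\le2/|y|+1/N$. Otherwise $t$ has density at most $4q/|y|$, so $r\le1+4q\psi'(1)/|y|$. This proves (8).

Now let $\|v\|=1$, and let $\nu$ be the measure with density $(r(x,Wx-b-c)-2/N)_+$. Its mass $|\nu|$ is at least $\rho(c)-2/N$. By (8), the integral of this density over $b$ is at most $Cq^3$, whatever the $\xi_i$ are. Since $Wv$ is a standard normal function of the $\xi_i$ alone,
$$\nu(|Wv-d|\le\eta)\le Cq^3\eta\qquad\text{for all }\eta>0.$$
Taking $\eta=|\nu|/(2Cq^3)$ gives $\int(Wv-d)^2d\nu\ge q^{-C}|\nu|^3$. Finish with the first bound of (8), using $A=v$ and $B=Wv-d$. ∎

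### Every window contains ties

**Lemma 11.** *The minimum in (3) is attained. At a minimizer, $m(c_q)\le2/N$. For each $j<q$ we have $w_j>0$ and $\bar\rho_j:=\mathbb E_u\rho(c_j-uw_j)\ge1/(Cq^2Nw_j)$.*

*Proof.* By Jensen's inequality the objective is at least $\sum_jh_j[k_jc_j+G(x,c_j)]$, and each term is coercive. So a minimizer exists.

Put $\bar m_j=\mathbb E_um(c_j-uw_j)$ and $s_j=\mathbb E_u[u\,m(c_j-uw_j)]$. Since $m$ is nonincreasing, $0\le s_j\le\bar m_j$. Chebyshev's sum inequality, applied on $u>0$ and on $u<0$, gives $|\bar m_j-m(c_j)|\le2s_j$.

Let $h_j\nu_j\ge0$ be the multiplier of the constraint $w_j\ge0$. Put $a_j=s_j-\nu_j$, with $a_{-1}=a_q=0$. Complementary slackness gives $s_j=(a_j)_+$. Stationarity reads
$$\bar m_j=k_j+a_j-Ma_{j-1},\qquad0\le j\le q.\tag9$$
Since $\bar m_j\ge a_j$, every $s_j$ is at most $2/(MN)$. Subtracting consecutive equations in (9) and using $M=16q$, we get for $j<q$
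$$m(c_{j+1})-m(c_j)\ge\frac1{2qN}+(a_{j+1}-a_j)+M(a_{j-1}-a_j).\tag{10}$$

Suppose the least $a_j$ were negative. At that index $w_j=0$, so the left side of (10) is zero while the right side is positive. Thus $a_j=s_j$ for all $j$, and (9) gives $m(c_q)\le k_q=2/N$.

The quantity $m(c_j-w_j)-m(c_j+w_j)=2w_j\bar\rho_j$ bounds both $s_j$ and the left side of (10). So $2(M+2)w_j\bar\rho_j\ge1/(2qN)$. ∎

### Proof of Theorem 5, part 1

*Conditioning.* Restrict $x$ to a finite-dimensional subspace. The objective in (3) is convex and $C^2$ in $(x,c)$. By Lemma 11, the minimizer is interior and the Hessian in $c$ is positive definite. So $f$ is $C^2$, and $v^THv-\|v\|^2$ is the second derivative of the objective, minimized over variations of $c$.

By Lemma 10 and Jensen's inequality, $H\succeq\underline\lambda I$, where
$$\underline\lambda=1+q^{-C}\sum_{j<q}h_j(\bar\rho_j-2/N)_+^3 .$$

For an upper bound, hold $c$ fixed. We have $\mathbb E(\alpha v+Wv)^2\le Cq^2\|v\|^2$. For every $t$ and $j<q$, Lemma 11 gives
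$$\mathbb E_u\psi''(t+uw_j)\le1+\psi'(1)/(2w_j)\le1+Cq^3N\bar\rho_j .$$
For the last term, $h_q\psi''\le N$. Since $\bar\rho_j\le2/N+q^C(\underline\lambda/h_j)^{1/3}$ and $h_j\le N$,
$$\lambda_{\max}(H)\le q^C\Big(N+N\sum_{j<q}h_j\bar\rho_j\Big)\le q^{C'}N^{5/3}\underline\lambda^{1/3}\le K\lambda_{\min}(H)^{1/3}.$$
As $\lambda_{\min}\ge1$, this proves (1). It also gives $I\preceq H\preceq K^{3/2}I$.

*What a gradient reveals.* Let $Y_k$ be the span of the first $k$ gradients, with $Y_0=\{0\}$. We claim that every element of $Y_k$ is a function of $b$ and $(Wv)_{v\in Y_k}$, and vanishes outside an event $S_k$ of probability at most $7k/N$.

Suppose this holds and $x\in Y_k$ is queried. Then $\nabla f(x)=x+g+W^*\tilde g$, where
$$g=\sum_jh_j\mathbb E_{u,\alpha}[\alpha\psi'(t_j)],\qquad\tilde g=\sum_jh_j\mathbb E_{u,\alpha}\psi'(t_j),\qquad t_j=\alpha x+Wx-b-c_j+uw_j.$$
Both $g$ and $\tilde g$ are functions of $b$ and $(Wv)_{v\in Y_k}$. If $v\perp Y_k$, then $Wv$ is centered and independent of these variables, so $\langle W^*\tilde g,v\rangle=0$. Thus $W^*\tilde g\in Y_k$, and $Y_{k+1}=Y_k+\mathbb Rg$.

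Outside $S_k$ we have $x=0$. Since $c_j-uw_j\ge c_q$, the function $g$ vanishes there unless $t_q=Wx-b-c_q>0$. By Lemma 11,
$$\Pr\big(S_k^c,\ t_q\ge1/N\big)\le m(c_q)/\psi'(1/N)\le6/N .$$
Also $\Pr(0<Wx-b-c_q<1/N)\le1/N$, because $b$ is uniform and independent of $Wx$. This proves the claim.

*Values.* Let $Z=\sum_jh_jk_j\ge1$, and let $x\in Y_k$ with $k\le N/28$. The event $\{x=0,\ Wx\ge0\}$ has probability at least $\frac14$. So $m(c)\ge\psi'(1)/4>k_j$ for $c\le-2$. Hence $k_jc+G(x,c)$ is minimized at some $c\ge-2$, and $f(x)\ge-2Z$.

Taking all $c_j=0$ shows that $f(0)\le0$. Now let $x^\circ$ be the constant $-12/q$, and take all $c_j=-5$. The argument of $\psi$ is at most a normal variable with mean $-7$ and variance $288/q^2$. Since $\psi(t)\le Nt_+^2$, we get $f(x^\circ)\le-5Z+o(1)\le-4.5Z$. Thus $\frac12(f(0)+f^*)\le-2.25Z$, and the gap is not halved. ∎

### Proof of Theorem 5, part 2

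Fix a small $\delta>0$. For each finite-dimensional $Y\subset\mathcal H$, fix a finite $\delta$-net of its ball of radius $1/\omega$. Consider the sequences $Y_0=\{0\}$, $Y_i=Y_{i-1}+\mathbb R\nabla f(\hat x_i)$ of length at most $N$, with $\hat x_i$ in the net of $Y_{i-1}$. There are finitely many, so one finite-dimensional space $V$ contains them all and $x^\circ$.

Let $Q:V\to\mathbb R^n$ be a uniformly random isometry, and put
$$f_Q(x)=f(Q^*x)+\tfrac K2\|x-QQ^*x\|^2 .$$
Since $I\preceq H\preceq K^{3/2}I$, this function belongs to $\mathcal F_K$.

Write the $i$-th query as $Qy+x'$, with $y\in Y_{i-1}$ and $x'\perp QY_{i-1}$. Round $y$ to a net point $\hat x_i$, and answer with
$$f(\hat x_i)+\tfrac K2\|x'\|^2\qquad\text{and}\qquad Q\nabla f(\hat x_i)+Kx'.$$
The earlier answers depend on $Q$ only through its restriction to $Y_{i-1}$. Given this restriction and the method's coins, the rest of $Q$ is uniform. Hence $\mathbb E\|Q^*x'\|^2\le\dim V/(\omega^2(n-N))$.

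For large $n$, with probability at least $0.99$ we have $\|Q^*x'\|\le\delta$ at every query and at the output. If this ever fails, let the oracle answer exactly from then on. Both $f$ and $\nabla f$ are Lipschitz on bounded sets, with constants independent of $V$. So for small enough $\delta$, all answers have error at most $\omega$. On the good event the output has value at least $-2.1Z$, while $f_Q(0)\le0$ and $\min f_Q\le-4.5Z$. Averaging over $Q$ gives the required instance. ∎
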